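# DIRECTIONAL DIFFERENTIABILITY FOR OBSTACLE-TYPE EVOLUTION VARIATIONAL INEQUALITIES UNDER A WEAKENED MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution map $S$ of a parabolic variational inequality with a symmetric coercive operator $A:V\to V^*$ and time-independent one- or two-sided pointwise bounds. The known differentiability theory for distributed obstacles assumes that $\langle Af,g\rangle\le0$ whenever $\min(f,g)=0$. If $V$ embeds compactly into the pivot space $H$, we show that weak upper semicontinuity of $\langle Af,g\rangle$ on such pairs is enough. Under either hypothesis, $S$ is Hadamard directionally differentiable into $H^s(0,T;H)$ for all $s<1/2$. This range is optimal, and the obstacles may be irregular and may touch. For second-order systems with Lipschitz coefficients and for scalar homogeneous Fourier multipliers of order below three, both with Dirichlet conditions, the semicontinuity condition is also necessary for the zero obstacle. In these classes, any cross-diffusion destroys directional differentiability, and $(-\Delta)^\gamma$, $0<\gamma<3/2$, yields a directionally differentiable solution map exactly when $\gamma\le1$.

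**Key words.** Evolution variational inequality, bilateral obstacle problem, directional differentiability, maximum principle, cross-diffusion, fractional Laplacian

**AMS subject classifications.** 35B30, 35K85, 35R11, 49J40, 49K40

## 1. Introduction

We study the solution map $S:u\mapsto y$ of the evolution variational inequality (EVI)

$$
\left.\begin{aligned}
&y\in L^2(0,T;V)\cap H^1(0,T;H),\quad y\in K\text{ a.e.},\quad y(0)=y_0,\\
&\int_0^T\langle y'+Ay-u,v-y\rangle_V\,dt\ge0\quad\forall v\in L^2(0,T;V),\ v\in K\text{ a.e.}
\end{aligned}\right\}\tag{P}
$$

Here $H$ is an $L^2$-space, $A$ is symmetric and coercive, and $K$ describes time-independent pointwise bounds (Assumption 2.1). Call a pair $(f,g)$ *disjoint* if $\min(f,g)=0$ a.e. Christof [7, Theorem 4.1] proved that $S$ is Hadamard directionally differentiable into $L^q(0,T;H)$, $q<\infty$, if $K$ is unilateral and

$$
\langle Af,g\rangle_V\le0\quad\text{for all disjoint pairs in }V.\tag{M}
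$$

This is the weak maximum principle. In [7] it makes the difference quotients monotone in the step size. We consider instead the condition

$$
(f_n,g_n)\text{ disjoint},\quad f_n\rightharpoonup f,\ g_n\rightharpoonup g\text{ in }V
\quad\Longrightarrow\quad
\limsup_{n\to\infty}\langle Af_n,g_n\rangle_V\le\langle Af,g\rangle_V.\tag{U}
$$

If $V\hookrightarrow H$ is compact, (U) holds for all compact perturbations of operators with property (M). It can also hold on spaces that carry no symmetric coercive operator with property (M) (Example 2.4).

Our main result, Theorem 4.1, improves [7, Theorem 4.1] in three ways:

- For compact embeddings, (M) is replaced by (U).
- Under either condition, arbitrary two-sided bounds are allowed.
- The difference quotients converge in $H^s(0,T;H)$ for every $s<1/2$. By [7, Theorem 3.6], this can fail for $s=1/2$.

Theorem 5.2 shows that (U) is necessary as well as sufficient for two classes of differential and nonlocal operators.

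We briefly compare this with earlier work. For stationary problems, the theorems of Mignot [13] and Haraux [10] require polyhedricity of $K$ but no sign condition on $A$. Our counterexamples show that the parabolic situation is different. Parabolic constraints on the boundary were treated in [11], and quasi-variational problems in [1, 8]. The closest recent result is due to Blomeyer and Christof [2]. They use a fixed-point equation for the multipliers to treat the bilateral problem for the Laplacian in dimension at most three, with sufficiently smooth, possibly time-dependent obstacles. Our argument needs no multipliers for the individual bounds. For finite-dimensional sweeping processes, Brokate and Christof [6] found that obtuse angles of the admissible set obstruct differentiability. The obstruction found here comes from the operator and already occurs for the cone of nonnegative functions.

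The paper is organized as follows. Section 2 contains the assumptions and a Lipschitz estimate for time translations. Section 3 constructs the counterexamples. Section 4 proves the main theorem. Section 5 combines the two for systems and nonlocal operators, and Section 6 lists open questions.

## 2. Setting and Preliminaries

We write $v^+=\max(v,0)$ and $v^-=(-v)^+$. We say that $v$ *lies between* $v_1$ and $v_2$ if $\min(v_1,v_2)\le v\le\max(v_1,v_2)$ a.e.

**Assumption 2.1** (Standing assumptions).

1. $H=L^2(\Omega,\mu)$ for a complete measure space. The separable Hilbert space $V$ is continuously and densely embedded in $H$.
2. For all $v\in V$, we have $v^+\in V$ and $\|v^+\|_V\le C\|v\|_V$.
3. $A:V\to V^*$ is linear, bounded, symmetric and coercive.
4. $K\subset V$ is nonempty and closed, and it contains every $v\in V$ that lies between two of its elements.
5. $T>0$ and $y_0\in K$.

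Such a set $K$ is convex and closed under $\min$ and $\max$. Examples are the unilateral sets of [7] and all nonempty sets $\{v\in V:\psi_1\le v\le\psi_2\}$ with measurable extended-real bounds, imposed in a domain or on traces. Systems on a domain $G$ are included by taking $\Omega=G\times\{1,\dots,N\}$.

We abbreviate

$$
\mathcal H=L^2(0,T;H),\quad \mathcal V=L^2(0,T;V),\quad \mathcal W=\mathcal V\cap H^1(0,T;H),
$$

$$
Lz=z'+Az,\qquad \mathbf a(v,z)=\int_0^T\langle Av,z\rangle_V\,dt,\qquad
\delta_\tau=\frac{S(u+\tau h)-S(u)}{\tau}.
$$

The positive part is bounded on $\mathcal V$ and continuous on $\mathcal H$. Hence $v_n^+\rightharpoonup v^+$ in $\mathcal V$ whenever $v_n$ is bounded in $\mathcal V$ and $v_n\to v$ in $\mathcal H$. The same is true for $V$ and $H$. For $z\in\mathcal W$, the chain rule gives $z^+\in\mathcal W$ and

$$
(z^+)'=1_{\{z>0\}}z',\qquad (z',z^+)_{\mathcal H}=\tfrac12\|z^+(T)\|_H^2-\tfrac12\|z^+(0)\|_H^2.\tag{2.1}
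$$

The first result requires neither (M) nor (U).

**Theorem 2.2.** *Problem* (P) *has a unique solution for every $u\in\mathcal H$. For $e=S(u_1)-S(u_2)$ and $0<\eta<T$,*

$$
\|e\|_{\mathcal V}+\|e\|_{L^\infty(0,T;H)}+\eta^{-1/2}\|e(\cdot+\eta)-e\|_{L^2(0,T-\eta;H)}
\le C\|u_1-u_2\|_{\mathcal V^*},\tag{2.2}
$$

*with $C$ independent of $u_1,u_2,\eta$.*

*Proof.* Problem (P) is the forced gradient flow in $H$ of the proper, convex, lower semicontinuous functional that equals $\frac12\langle Av,v\rangle_V$ on $K$ and $+\infty$ elsewhere. Since $y_0\in K$, it is uniquely solvable in $\mathcal W$ [5, Théorème 3.6].

If $p\in\mathcal V$ lies between $0$ and $e$, then $S(u_1)-p$ and $S(u_2)+p$ are admissible. Adding the two resulting inequalities gives

$$
\langle Le-(u_1-u_2),p\rangle_{\mathcal V}\le0.\tag{2.3}
$$

The choices $p=1_{(0,t)}e$ bound the first two terms in (2.2).

For the third term, let $z$ solve $\eta z'+z=e^+$, $z(0)=0$. Then $z\ge0$ and $\|z\|_{\mathcal V}\le\|e^+\|_{\mathcal V}$. Take $p=(e-z/2)^+$. By (2.1) and (2.3),

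$$
\tfrac12(z',p)_{\mathcal H}\le(e',p)_{\mathcal H}\le\langle u_1-u_2-Ae,p\rangle_{\mathcal V}\le C\|u_1-u_2\|_{\mathcal V^*}^2.
$$

We have $p\ge e^+/2$ where $e^+\ge z$, and $p\le e^+/2$ elsewhere. Thus $z'(p-e^+/2)\ge0$ pointwise, and

$$
(z',p)_{\mathcal H}\ge\tfrac12(z',\eta z'+z)_{\mathcal H}\ge\tfrac\eta2\|z'\|_{\mathcal H}^2.
$$

Consequently,

$$
\|e^+(\cdot+\eta)-e^+\|_{L^2(0,T-\eta;H)}\le2\|e^+-z\|_{\mathcal H}+\eta\|z'\|_{\mathcal H}
=3\eta\|z'\|_{\mathcal H}\le C\eta^{1/2}\|u_1-u_2\|_{\mathcal V^*}.
$$

Exchanging $u_1$ and $u_2$ gives the same bound for $e^-$. ∎

The exponential time regularization is classical, see [12]. Time regularity on this Besov scale was studied for individual solutions of EVIs in [15].

**Lemma 2.3.** *Let $V\hookrightarrow H$ be compact. Suppose that $A=A_1+B$, where $A_1:V\to V^*$ is linear, bounded and satisfies* (M)*, and $B:V\to V^*$ is compact. Then $A$ satisfies* (U).

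*Proof.* Take sequences as in (U). We have $\langle Bf_n,g_n\rangle\to\langle Bf,g\rangle$. By compactness of the embedding, $(f,g)$ is disjoint, $\tilde f_n=\min(f_n,f)\rightharpoonup f$, and $\tilde g_n=\min(g_n,g)\rightharpoonup g$. Apply (M) to the pairs $(f_n-\tilde f_n,g_n)$, $(\tilde f_n,g_n-\tilde g_n)$ and $(f-\tilde f_n,g-\tilde g_n)$. This yields

$$
\langle A_1f_n,g_n\rangle\le\langle A_1\tilde f_n,\tilde g_n\rangle
\le\langle A_1\tilde f_n,g\rangle+\langle A_1f,\tilde g_n\rangle-\langle A_1f,g\rangle
\to\langle A_1f,g\rangle.\qquad∎
$$

Not every operator with property (U) arises in this way.

**Example 2.4** (Logarithmic hyperdiffusion). Let $\Omega=(0,1)$, extend functions by zero, and use the unitary Fourier transform to define

$$
\langle Av,z\rangle=\int_{\mathbb R}\xi^2\big(1+\log(1+\xi^2)\big)\hat v\,\overline{\hat z}\,d\xi.
$$

Let $V$ consist of all $v\in H_0^1(0,1)$ with $\|v\|_V^2:=\langle Av,v\rangle<\infty$. This space embeds compactly into $H_0^1(0,1)$. We verify Assumption 2.1(2) and (U), starting from

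$$
\xi^2\log(1+\xi^2)=\int_1^\infty\Big(\frac{\xi^2}{\lambda}-1+\frac{\lambda}{\lambda+\xi^2}\Big)d\lambda.
$$

The integrand is nonnegative. Its first two terms define local forms, which vanish on disjoint pairs. The third has the kernel $\frac12\sqrt\lambda e^{-\sqrt\lambda|r|}$. By Tonelli's theorem, $\||v|\|_V^2=\|v\|_V^2+4I(v^+,v^-)$, where

$$
I(f,g)=\iint\kappa(r)f(x)g(x+r)\,dr\,dx,\qquad
\kappa(r)=\int_1^\infty\nu^2e^{-\nu|r|}d\nu\le2|r|^{-3}.
$$

Let $M_\eta$ be the uncentered maximal operator over intervals of length at most $\eta$, and let $(f,g)$ be disjoint in $H_0^1(0,1)$. Suppose that $f(x)>0$, and let $r_0$ be the distance from $x$ to $\{f=0\}$. Then $g(x+r)=0$ for $|r|<r_0$. For $r_0\le|r|\le\eta$, we have $f(x)\le r_0M_\eta f'(x)$ and $g(x+r)\le|r|M_\eta g'(x)$. Therefore

$$
\iint_{|r|\le\eta}\kappa(r)f(x)g(x+r)\,dr\,dx\le4\int M_\eta f'\,M_\eta g'\,dx.\tag{2.4}
$$

With $\eta=1$, the maximal inequality gives Assumption 2.1(2). It follows that $\langle Af,g\rangle=I(f,g)$ for disjoint pairs in $V$.

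Sequences as in (U) converge in $H_0^1(0,1)$. The part of $I(f_n,g_n)$ with $|r|>\eta$ therefore converges, and so does the right side of (2.4). As $\eta\searrow0$, the latter limit tends to $4\int|f'||g'|=0$. This proves (U).

Now suppose that some bounded symmetric coercive operator $A_1$ on $V$ satisfied (M). Its semigroup would preserve positivity [14, Theorem 2.6]. Fix $0\le\chi\in C_c^\infty(0,1)$ with $\chi\ne0$, and let $\pi_t\ge0$ be the measure on $[0,1]^2$ representing the positive bilinear form $(\phi_1,\phi_2)\mapsto(e^{-tA_1}(\chi\phi_1),\chi\phi_2)_H$. The sum of the $A_1$-energies of $\chi\cos kx$ and $\chi\sin kx$ is

$$
E(k)=\lim_{t\searrow0}\frac1t\Big(\|\chi\|_H^2-\iint\cos k(x-x')\,d\pi_t\Big).
$$

Since $1-\cos kr\le k^2(1-\cos r)$ for $k\in\mathbb N$, we get $E(k)=O(k^2)$. Coercivity gives $E(k)\ge ck^2\log k$, a contradiction. In particular, $A$ has no decomposition as in Lemma 2.3. Otherwise, the symmetric part of the first summand plus a large multiple of the identity would be such an operator.

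## 3. A Family of Counterexamples

We first show that some form of the maximum principle is indispensable. Let $D(A)=\{v\in V:Av\in H\}$, and let $e^{-tA}$ be the associated contraction semigroup on $H$.

**Assumption 3.1** (Additional assumptions for Section 3). We have $K=\{v\in V:v\ge0\}$ and $y_0=0$, and $D(A)\cap K$ is dense in $K$.

The density holds under (M), since then $e^{-tA}K\subset K$. It also holds for the operators of Section 5.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold.*

(i) *If $\delta_\tau$ converges weakly in $\mathcal H$ as $\tau\searrow0$ for all $u,h\in\mathcal H$, then*

$$
\lim_{t\searrow0}\ \sup_{0\le v\le\rho}\big((e^{-tA}v)^-,\rho\big)_H=0\qquad\text{for all }0\le\rho\in H.\tag{N}
$$

(ii) *Suppose that $V\hookrightarrow H$ is compact and that $\Omega$ contains an atomless set of finite positive measure. Then there are $u,h\in\mathcal H$ for which $\delta_\tau$ does not converge strongly in $\mathcal V$.*

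If $u=Ly$ with $y\ge0$, then $\delta_\tau$ solves a problem with the moving obstacle $-y/\tau$. We will choose $y$ so that this obstacle performs a different prescribed motion for each member of a sequence $\tau_k\searrow0$.

Choose a sequence in $D(A)\cap K$ that is dense in $K$. Let $w$ be the sum of its members, with positive weights that ensure convergence in $D(A)$. Then

$$
V_w=\{v\in V:|v|\le Rw\text{ for some }R>0\}
$$

is dense in $V$. We fix $\zeta(t)=\min(1,4t/T)$ and $h=-L(\zeta w)$. Note that $h=-Aw$ on $(T/4,T)$.

**Lemma 3.3.** *Let $0\le y\in H^1(0,T;D(A))$, $y(0)=0$, $u=Ly$ and $\tau>0$. On an interval $J=(t',t'')\subset(0,T)$, let $z\in L^2(J;V)\cap H^1(J;H)$ satisfy*

$$
z\ge-y/\tau,\qquad Lz-h=\lambda+r,\qquad0\le\lambda\in L^2(J;H),\qquad\lambda(z+y/\tau)=0.
$$

*Then, with $c,C>0$ depending only on $A$,*

$$
\|(\delta_\tau-z)(t'')\|_H^2+c\|\delta_\tau-z\|_{L^2(J;V)}^2
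\le\|(\delta_\tau-z)(t')\|_H^2+C\|r\|_{L^2(J;V^*)}^2.
$$

*Proof.* Clearly $S(u)=y$. Test the EVI for $y+\tau\delta_\tau$ with $y+\tau z$ on $J$ and with its own solution elsewhere. This gives

$$
\int_J\langle L(\delta_\tau-z),\delta_\tau-z\rangle_V\,dt\le\int_J\langle\lambda+r,z-\delta_\tau\rangle_V\,dt.
$$

Here $\lambda(z-\delta_\tau)=-\lambda(y/\tau+\delta_\tau)\le0$. Coercivity and Young's inequality finish the proof. ∎

**Lemma 3.4.** *Let $v_k\in H$ and $s_k>0$ satisfy $0\le v_k\le w$ and $\sum_ks_k<T/8$. There are a right-hand side $u$ as in Lemma 3.3, numbers $\tau_k\searrow0$, and intervals $J_k$ with $|J_k|\le2s_k$ and right endpoints $t_k\nearrow T/2$ such that*

$$
\|\delta_{\tau_k}(t_k)-(e^{-s_kA}v_k)^-\|_H\to0,\tag{3.1}
$$

$$
\|\delta_{\tau_k}\|_{L^2(J_k;V)}\ge\|e^{-\cdot A}v_k\|_{L^2(0,s_k;V)}-o(1).\tag{3.2}
$$

*Proof. Step 1: The $k$-th motion.* By Assumption 2.1(2), $K$ is dense in the nonnegative cone of $H$. We can thus choose $q\in D(A)$ with $\|q-v_k\|_H\le1/k$ that dominates a positive multiple of $w$. Put $x=-\min(w,q)\in V$, so that $\|x+v_k\|_H\le1/k$.

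Next choose a continuous piecewise affine function $\tilde z:[0,s_k]\to V_w$ whose distance from $t\mapsto e^{-tA}x$ is at most $1/k$ in each of $L^2(0,s_k;V)$, $H^1(0,s_k;H)$ and $C([0,s_k];H)$. Take $R\ge1$ with $|\tilde z|\le Rw$.

We define a continuous function $Y_k$, affine in each of four consecutive phases, and a comparison function $z$:

| Phase | Duration | $Y_k$ | $z$ |
|---|---|---|---|
| 1 | $\varepsilon$ | from $w$ to $q$ | $\max(-w,-Y_k)$ |
| 2 | $\varepsilon$ | from $q$ to $Rw$ | $x$ |
| 3 | $s_k$ | equal to $Rw$ | $\tilde z$, shifted in time |
| 4 | $\varepsilon$ | from $Rw$ to $w/k$ | $\max(\tilde z(s_k),-Y_k)$ |

We have $z\ge-Y_k$ throughout. The function $z$ is continuous in $H$, except for a jump of size at most $1/k$ at the start of phase 3.

In phases 1 and 4, the affine function $-Y_k$ starts at or below the first argument of the maximum. Hence $z'\ge0$ and $z'(z+Y_k)=0$ there, and this is trivially true in phase 2. In these three phases we set $\lambda=z'$ and $r=Az+Aw$. The $V^*$-norm of $r$ is bounded independently of $\varepsilon$. We may therefore fix $\varepsilon\le s_k/3$ so that the integral of $\|r\|_{V^*}^2$ over these phases is at most $1/k$.

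In phase 3 we set $\lambda=0$ and $r=Lz+Aw$. The corresponding integral is at most $C(k^{-2}+s_k)$. Finally, note that $Y_k\ge c_kw$ for some $c_k\in(0,1]$.

*Step 2: The state.* Place intervals $J_k$ of lengths $s_k+3\varepsilon$ (with $\varepsilon$ depending on $k$) in $(T/4,T/2)$, in increasing order, separated by gaps, and accumulating at $T/2$. Regard $Y_k$ as a function on $J_k$. Set

$$
y=\zeta w\text{ on }[0,T/4],\qquad y=\tau_kY_k\text{ on }J_k,\qquad y=0\text{ on }[T/2,T],
$$

and interpolate affinely in the gaps. Let $\tau_k\le1$ decrease so fast that $y\in H^1(0,T;D(A))$ and $\tau_k\le c_j\tau_j$ for $j<k$. This is possible because the $Y_k$ and the gaps do not depend on the $\tau_j$. Put $u=Ly$.

*Step 3: The difference quotients.* Up to the left endpoint of $J_k$, we have $y\ge\tau_k\zeta w$. Lemma 3.3 with $z=-\zeta w$ and $\lambda=r=0$ shows that $\delta_{\tau_k}=-w$ at this endpoint.

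Now apply Lemma 3.3 in the four phases. It shows that $\delta_{\tau_k}-z$ tends to zero in the norm of $L^2(J_k;V)$ and, at time $t_k$, in $H$. We have

$$
z(t_k)=\max(\tilde z(s_k),-w/k),\qquad\|\tilde z(s_k)+e^{-s_kA}v_k\|_H\le2/k.
$$

This gives (3.1). The bound $\|\tilde z+e^{-\cdot A}v_k\|_{L^2(0,s_k;V)}\le C/k$ gives (3.2). ∎

*Proof of Theorem 3.2.* (i) Suppose that (N) fails for some $\rho$. Since $V_w$ is dense in $H$, the number $\eta_R=\|(\rho-Rw)^+\|_H$ tends to zero as $R\to\infty$. For $0\le v\le\rho$,

$$
\big((e^{-tA}v)^-,\rho\big)_H\le\big((e^{-tA}\min(v,Rw))^-,Rw\big)_H+2\eta_R\|\rho\|_H.
$$

Hence (N) also fails for $w$. We can thus apply Lemma 3.4 with $((e^{-s_kA}v_k)^-,w)_H\ge c_0>0$ for even $k$, and with $v_k=0$ for odd $k$.

Adding a nonnegative multiple of $w$ preserves admissibility. The EVI and (2.2) therefore imply

$$
\tfrac d{dt}(\delta_\tau,w)_H\ge(h,w)_H-(\delta_\tau,Aw)_H\ge-C.
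$$

For even $k$ and $t\ge T/2$, (3.1) now gives

$$
(\delta_{\tau_k}(t),w)_H\ge c_0-C(t-T/2)-o(1).
$$

For odd $k$, (3.1) and Lemma 3.3 with $z=\lambda=0$ give

$$
\|\delta_{\tau_k}(t)\|_H^2\le C(t-T/2)+o(1).
$$

Both error terms are uniform in $t$. For small $\eta>0$, the integrals $\int_{T/2}^{T/2+\eta}(\delta_{\tau_k},w)_H\,dt$ thus have no limit, which contradicts weak convergence.

(ii) Let $E$ be the atomless set and let $r_k$ be a Rademacher sequence on $E$, so that $|r_k|=1_E$ and $wr_k\rightharpoonup0$ in $H$. Density of $V_w$ implies $w1_E\ne0$. Fix $s_k$ as in Lemma 3.4. Each $e^{-s_kA}$ is compact, so after thinning out $(r_k)$ we have $e^{-s_kA}(wr_k)\to0$ in $H$. For $v_k=\frac12w(1+r_k)$, it follows that

$$
2\int_0^{s_k}\langle Ae^{-tA}v_k,e^{-tA}v_k\rangle_V\,dt
=\|v_k\|_H^2-\|e^{-s_kA}v_k\|_H^2\to\tfrac14\|w1_E\|_H^2>0.
$$

By (3.2) and $|J_k|\to0$, the sequence $\delta_{\tau_k}$ cannot converge in $\mathcal V$. ∎

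## 4. Directional Differentiability of the Solution Map

We now drop Assumption 3.1 and prove the main result.

**Theorem 4.1.** *Let Assumption 2.1 hold, together with one of the following conditions:*

(a) *The embedding $V\hookrightarrow H$ is compact and $A$ satisfies* (U).

(b) *$A$ satisfies* (M).

*Then, for all $u,h\in\mathcal H$, there is a function $\delta=S'(u;h)$ such that, as $\tau\searrow0$,*

$$
\begin{aligned}
&\delta_\tau\to\delta\text{ in }H^s(0,T;H)\quad(0\le s<\tfrac12),&&
\delta_\tau\to\delta\text{ in }L^q(0,T;H)\quad(1\le q<\infty),\\
&\delta_\tau\rightharpoonup\delta\text{ in }L^2(0,T;V),&&
\delta_\tau\overset{\star}{\rightharpoonup}\delta\text{ in }L^\infty(0,T;H).
\end{aligned}
$$

*As a map from $\mathcal H$ into any of the spaces in the first line, $S$ is Lipschitz continuous and Hadamard directionally differentiable.*

**Remark 4.2.**

(i) Case (b) contains the entire setting of [7]. The derivative still satisfies the weak variational inequality [7, (4.2)], because the proof of [7, Lemma 4.7] uses neither (M) nor the unilateral structure of $K$.

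(ii) The value $s=1/2$ is excluded by [7, Theorem 3.6]. Strong convergence in $L^2(0,T;V)$ is excluded by Theorem 3.2(ii), even for the classical obstacle problem.

Fix $u,h\in\mathcal H$, and put $y=S(u)$ and $y_\tau=S(u+\tau h)$. The first lemma extends the testing argument of [7, Lemma 4.4] to two-sided bounds, at the cost of an error of order $\tau$.

**Lemma 4.3.** *Let $0<\sigma<\tau$ and $R>0$. Suppose that $p\in\mathcal V$ lies between $0$ and $\delta_\sigma-\delta_\tau$ and that $y+p/R\in K$ a.e. Then*

$$
\langle L(\delta_\sigma-\delta_\tau),p\rangle_{\mathcal V}\le CR\tau,
$$

*with $C$ independent of $\sigma,\tau,R,p$.*

*Proof.* Put $\ell_\tau=Ly_\tau-u-\tau h$ and $\varphi=Ly-u$. Then

$$
L(\delta_\sigma-\delta_\tau)=\frac{\ell_\sigma}{\sigma}-\Big(\frac1\sigma-\frac1\tau\Big)\varphi-\frac{\ell_\tau}{\tau}.
$$

The function $y_\sigma-\sigma p$ lies between $y_\sigma$ and $y+\sigma\delta_\tau$, and the latter is admissible by convexity. Hence $\langle\ell_\sigma,p\rangle_{\mathcal V}\le0$. The EVI for $y$ gives $\langle\varphi,p\rangle_{\mathcal V}\ge0$ and $\langle\varphi,\delta_\tau\rangle_{\mathcal V}\ge0$. Finally, testing the EVI for $y_\tau$ with $y+p/R$ yields

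$$
-\tfrac1\tau\langle\ell_\tau,p\rangle_{\mathcal V}
\le-R\langle\ell_\tau,\delta_\tau\rangle_{\mathcal V}
\le R\langle\varphi-\ell_\tau,\delta_\tau\rangle_{\mathcal V}
=R\tau\langle h-L\delta_\tau,\delta_\tau\rangle_{\mathcal V}
\le R\tau(h,\delta_\tau)_{\mathcal H}.
$$

The claim follows from (2.2). ∎

To produce test functions, we define

$$
Q_0=\{\phi\in V:0\le\phi\le R|v_1-v_2|\text{ for some }R>0,\ v_1,v_2\in K\},\qquad Q=\operatorname{cl}_VQ_0.
$$

Since $K$ is a lattice, any finitely many elements of $Q_0$ have a common bound $R(\overline v-\underline v)$ with $\underline v\le\overline v$ in $K$. Thus $Q_0$ and $Q$ are convex cones. The functions $(\delta_\sigma-\delta_\tau)^\pm$ take values in $Q_0$, so their weak limits in $\mathcal V$ take values in $Q$.

Let $\Theta$ be the set of continuous piecewise affine maps $[0,T]\to Q_0$. By interpolation and perturbation of the nodal values, $\Theta$ is dense in the set of $Q$-valued elements of $H^1(0,T;V)$. A zero terminal value can be preserved in this approximation.

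For a $Q$-valued $v\in\mathcal V$, we will use the backward regularization

$$
v_\eta(t)=\frac1\eta\int_t^Te^{(t-r)/\eta}v(r)\,dr.\tag{4.1}
$$

It is a $Q$-valued element of $H^1(0,T;V)$ with $v_\eta(T)=0$ and $\eta v_\eta'=v_\eta-v$. Moreover, $v_\eta\to v$ in $\mathcal V$ as $\eta\searrow0$.

**Lemma 4.4.** *For every $\theta\in\Theta$, there are $R>0$ and nonnegative $\theta_1,\theta_2\in\mathcal W$ with*

$$
\theta=\theta_1+\theta_2,\qquad y+\theta_1/R\in K,\qquad y-\theta_2/R\in K\quad\text{a.e.}
$$

*Proof.* Choose $R$ and $\underline v\le\overline v$ in $K$ with $\theta\le R(\overline v-\underline v)$. Put $\theta_1=\min(\theta,R(\overline v-y)^+)$. Then $\theta_2=\theta-\theta_1\le R(y-\underline v)^+$, and hence

$$
\min(y,\underline v)\le y-\theta_2/R\le y+\theta_1/R\le\max(y,\overline v).\qquad∎
$$

Our test functions are layers cut out of a function $e\in\mathcal V$. For $0\le\alpha\le\beta$ in $\mathcal V$, put

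$$
p=(e-\alpha)^+-(e-\beta)^+,\qquad f=(e-\beta)^+,\qquad g=(e-\alpha)^-.
$$

Then $0\le p\le\min(e^+,\beta-\alpha)$ and $e=\alpha+p+f-g$. It follows that

$$
\mathbf a(e,p)=\mathbf a(p,p)+\mathbf a(\alpha,p)+\mathbf a(f,\beta-\alpha)-\mathbf a(g,p)-\mathbf a(f,\beta-\alpha-p).\tag{4.2}
$$

The pairs in the last two terms are disjoint. To handle them in case (a), we integrate (U) in time.

**Lemma 4.5.** *Assume* (U)*. Let $(f_n,g_n)$ be disjoint pairs that are bounded in $\mathcal V^2$ and converge to $(f,g)$ in $\mathcal H^2$. Then $\limsup_n\mathbf a(f_n,g_n)\le\mathbf a(f,g)$.*

*Proof.* For every $\varepsilon>0$, there is a constant $C_\varepsilon\ge0$ such that all disjoint pairs $\phi=(\phi_1,\phi_2)\in V^2$ satisfy

$$
\langle A\phi_1,\phi_2\rangle_V\le\varepsilon\|\phi\|_{V^2}^2+C_\varepsilon\|\phi\|_{H^2}^2.
$$

Otherwise, normalization would give a sequence of unit pairs in $V^2$ that tends to zero in $H^2$ and on which the left side exceeds $\varepsilon$. This contradicts (U). Consequently,

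$$
F(\phi)=2\varepsilon\|\phi\|_{V^2}^2+C_\varepsilon\|\phi\|_{H^2}^2-\langle A\phi_1,\phi_2\rangle_V\ge\varepsilon\|\phi\|_{V^2}^2
$$

on disjoint pairs. An $H^2$-convergent sequence of disjoint pairs on which $F$ is bounded thus converges weakly in $V^2$. By (U), $F$ is lower semicontinuous along such sequences.

Pass to a subsequence that realizes the upper limit in the claim and converges in $H^2$ for a.e. $t$. Fatou's lemma, applied to $F(f_n(t),g_n(t))$, gives

$$
\limsup_n\mathbf a(f_n,g_n)\le\mathbf a(f,g)+2\varepsilon\sup_n\|(f_n,g_n)\|_{\mathcal V^2}^2.
$$

Let $\varepsilon\searrow0$. ∎

**Lemma 4.6.** *In case* (a)*, $\delta_\tau$ converges in $\mathcal H$ as $\tau\searrow0$.*

*Proof.* When $V\hookrightarrow H$ is compact, a bounded subset of $\mathcal V$ whose time translations converge uniformly in $\mathcal H$ is relatively compact in $\mathcal H$ [16, Theorem 3]. By (2.2), this applies to $\{\delta_\tau\}$. It remains to show that there is only one accumulation point.

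Let $\delta_{\sigma_n}\to\delta$ and $\delta_{\tau_n}\to\tilde\delta$ in $\mathcal H$, where $\sigma_n,\tau_n\to0$. As in the proof of [7, Lemma 4.6], we interlace the sequences so that $\tau_{n+1}<\sigma_n<\tau_n$. Put $e=\delta-\tilde\delta$ and

$$
\Psi(\alpha)=\langle\alpha'+Ae,(e-\alpha)^+\rangle_{\mathcal V},\qquad0\le\alpha\in\mathcal W.
$$

Take $\theta\in\Theta$ and split it as in Lemma 4.4. We claim that

$$
\Psi(0)\le\Psi(\theta_1)\le\Psi(\theta).\tag{4.3}
$$

For the first inequality, let $(\alpha,\beta)=(0,\theta_1)$ and $e_n=\delta_{\sigma_n}-\delta_{\tau_n}$. For the second, let $(\alpha,\beta)=(\theta_1,\theta)$ and $e_n=\delta_{\sigma_n}-\delta_{\tau_{n+1}}$. In both cases, $e_n$ is bounded in $\mathcal V$ and tends to $e$ in $\mathcal H$. Put $p_n=(e_n-\alpha)^+-(e_n-\beta)^+$.

In the first case, $0\le p_n\le\min(e_n^+,\theta_1)$, so Lemma 4.3 applies to $p_n$ with the step sizes $\sigma_n<\tau_n$. In the second, $0\le p_n\le\min(e_n^+,\theta_2)$, so it applies to $-p_n$ with the step sizes $\tau_{n+1}<\sigma_n$. Either way,

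$$
\langle Le_n,p_n\rangle_{\mathcal V}\le CR\tau_n.
$$

Apply (2.1) to $e_n-\alpha$ and $e_n-\beta$. The initial terms vanish, and the difference of the terminal terms is nonnegative. Therefore

$$
(\alpha',(e_n-\alpha)^+)_{\mathcal H}-(\beta',(e_n-\beta)^+)_{\mathcal H}+\mathbf a(e_n,p_n)\le CR\tau_n.
$$

The first two terms converge. Expand the third by (4.2). The quadratic term is weakly lower semicontinuous, the two linear terms converge, and Lemma 4.5 covers the two disjoint pairs. Hence

$$
\liminf_n\mathbf a(e_n,p_n)\ge\mathbf a\big(e,(e-\alpha)^+-(e-\beta)^+\big).
$$

This gives $\Psi(\alpha)\le\Psi(\beta)$ and proves (4.3).

The functional $\Psi$ is continuous in the norm of $H^1(0,T;V)$. By density, $\Psi(0)\le\Psi(v_\eta)$ holds for the regularization (4.1) of the $Q$-valued function $v=e^+$. Where $e>v_\eta$, we have $v_\eta'<0$. Thus

$$
\mathbf a(e,e^+)=\Psi(0)\le\mathbf a\big(e,(e-v_\eta)^+\big).
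$$

As $\eta\searrow0$, we have $(e-v_\eta)^+\rightharpoonup(e-e^+)^+=0$ in $\mathcal V$. We conclude that $\mathbf a(e,e^+)\le0$. Exchanging $\delta$ and $\tilde\delta$ gives $\mathbf a(-e,e^-)\le0$. The sum of these inequalities is $\mathbf a(e,e)\le0$, so $e=0$. ∎

**Lemma 4.7.** *In case* (b)*, $\delta_\tau$ converges in $\mathcal H$ as $\tau\searrow0$.*

*Proof. Step 1: A majorant.* By (M) and (2.1), every $z\in\mathcal W$ with $z(0)=0$ and $\langle Lz,z^+\rangle_{\mathcal V}\le0$ is nonpositive. Let $\rho\in\mathcal W$ solve $L\rho=|h|$, $\rho(0)=0$. The choice $z=-\rho$ shows that $\rho\ge0$. For $z=\pm\delta_\tau-\rho$, the function $\pm z^+$ lies between $0$ and $\delta_\tau$, so (2.3) gives $\langle Lz,z^+\rangle_{\mathcal V}\le0$. Hence $|\delta_\tau|\le\rho$.

*Step 2: Two linear inequalities.* Let $\sigma<\tau$ and $e=\delta_\sigma-\delta_\tau$. Take $\theta\in\Theta$ with $\theta(T)=0$ and split it as in Lemma 4.4. Lemma 4.3 applies to $p=\min(e^+,\varepsilon\theta_1)$ with $\varepsilon R$ in place of $R$. By (4.2) and (M), we have $\mathbf a(e,p)\ge\varepsilon\,\mathbf a((e-\varepsilon\theta_1)^+,\theta_1)$. Thus

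$$
(e',p/\varepsilon)_{\mathcal H}+\mathbf a\big((e-\varepsilon\theta_1)^+,\theta_1\big)\le CR\tau.
$$

As $\varepsilon\searrow0$, $p/\varepsilon\to1_{\{e>0\}}\theta_1$ in $\mathcal H$. We use (2.1), integrate by parts, and repeat the argument with $p=-\min(e^-,\varepsilon\theta_2)$. The result is

$$
\langle A\theta_1-\theta_1',e^+\rangle_{\mathcal V}\le CR\tau,\qquad
\langle A\theta_2-\theta_2',e^-\rangle_{\mathcal V}\le CR\tau.\tag{4.4}
$$

*Step 3: The Cauchy property.* Suppose that there are $\sigma_n<\tau_n\to0$ for which $e_n=\delta_{\sigma_n}-\delta_{\tau_n}$ stays away from zero in $\mathcal H$. We may assume that $\tau_{n+1}<\sigma_n$ and that $\delta_{\tau_n}$ converges weakly in $\mathcal V$. Put $\tilde e_n=\delta_{\tau_{n+1}}-\delta_{\sigma_n}$. Then $e_n+\tilde e_n\rightharpoonup0$. Along a subsequence, $e_n^++\tilde e_n^+$ and $e_n^-+\tilde e_n^-$ therefore have the same $Q$-valued weak limit $v$.

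Apply (4.4) to $e_n$ and $\tilde e_n$, add the four inequalities, and pass to the limit. This gives $\langle A\theta-\theta',v\rangle_{\mathcal V}\le0$. By density, we may take $\theta=v_\eta$. Since

$$
-(v_\eta',v)_{\mathcal H}=\tfrac12\|v_\eta(0)\|_H^2+\eta\|v_\eta'\|_{\mathcal H}^2\ge0,
$$

we obtain $\mathbf a(v_\eta,v)\le0$ for all $\eta$, and hence $v=0$. Along the subsequence, Step 1 now yields

$$
\|e_n\|_{\mathcal H}^2\le2(|e_n|+|\tilde e_n|,\rho)_{\mathcal H}\to4(v,\rho)_{\mathcal H}=0,
$$

a contradiction. ∎

*Proof of Theorem 4.1.* By Lemmas 4.6 and 4.7, $\delta_\tau$ has a limit $\delta$ in $\mathcal H$. The bounds in (2.2) give the weak and weak-$\star$ convergence and, by interpolation, the convergence in $L^q(0,T;H)$.

For $0<s<1/2$, the squared norm of $H^s(0,T;H)$ is

$$
\|e\|_{\mathcal H}^2+2\int_0^T\eta^{-1-2s}\|e(\cdot+\eta)-e\|_{L^2(0,T-\eta;H)}^2\,d\eta.
$$

Thus (2.2) implies that $S$ is Lipschitz into this space. For $e=\delta_\tau-\delta$, the integrand tends to zero for every $\eta$ and is bounded by $C\eta^{-2s}$. Dominated convergence gives $\delta_\tau\to\delta$ in $H^s(0,T;H)$. Finally, a Lipschitz map that is directionally differentiable is Hadamard directionally differentiable [3, Proposition 2.49]. ∎

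**Remark 4.8** (Separated moving obstacles). The time independence of $K$ was used only for solvability and in the construction of $Q_0$ and Lemma 4.4. Let $V=H_0^1(G)$ for a bounded open set $G$, and consider bounds $\psi_1,\psi_2\in L^2(0,T;H^1(G))\cap H^1(0,T;L^2(G))$ with $\psi_2-\psi_1\ge c>0$. Suppose that the EVI is solvable in $\mathcal W$ for all $u\in\mathcal H$; see [2, Proposition 4.2] for such a result. Let $Q_0$ consist of the bounded nonnegative elements of $V$, so that $Q$ is the whole nonnegative cone. Then Lemma 4.4 holds with $R>\|\theta\|_\infty/c$ and $\theta_1=\min(\theta,R(\psi_2-y))$. Theorem 4.1 therefore extends to this situation.

## 5. Systems and Nonlocal Operators

We now show that (U) is the exact condition in two classes of operators.

**Assumption 5.1** (Setting for Section 5). Let $G\subset\mathbb R^d$ be a bounded Lipschitz domain, let $0<\gamma<3/2$, and put

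$$
H=L^2(G)^N,\qquad V=\{v\in H^\gamma(\mathbb R^d)^N:v=0\text{ a.e. outside }G\}.
$$

The operator $A=A_0+B$ is symmetric and coercive, $B:V\to H$ is linear and bounded, and $A_0$ has one of the following forms.

(I) $\gamma=1$ and

$$
\langle A_0v,z\rangle_V=\sum_{i,j=1}^N\int_Ga^{ij}\nabla v_j\cdot\nabla z_i\,dx
$$

with Lipschitz maps $a^{ij}:\overline G\to\mathbb R^{d\times d}$. The symbol $m(x,\xi)$ is the matrix with entries $a^{ij}(x)\xi\cdot\xi$.

(II) $N=1$ and

$$
\langle A_0v,z\rangle_V=\int_{\mathbb R^d}m(\xi)\hat v\,\overline{\hat z}\,d\xi.
$$

The symbol $m(x,\xi)=m(\xi)$ is continuous, even, positive for $\xi\ne0$, and homogeneous of degree $2\gamma$.

The map $v\mapsto|v|$ is bounded on $H^\gamma(\mathbb R^d)$ for $0<\gamma<3/2$ [4], so Assumption 2.1(2) holds. The embedding $V\hookrightarrow H$ is compact. Localization, inward translation and mollification show that the nonnegative elements of $C_c^\infty(G)^N\subset D(A)$ are dense in the nonnegative cone of $V$. Thus Section 3 applies.

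**Theorem 5.2.** *Under Assumption 5.1, the following statements are equivalent.*

1. *The conclusions of Theorem 4.1 hold for all $K$ and $y_0$ as in Assumption 2.1.*
2. *For $K=\{v\in V:v\ge0\}$ and $y_0=0$, the difference quotients converge weakly in $\mathcal H$ for all $u,h\in\mathcal H$.*
3. *In case* (I)*, $m(x,\xi)$ is diagonal for all $x,\xi$. In case* (II)*, $A_0$ satisfies* (M).
4. *$A$ satisfies* (U).

*In case* (II) *with $m(\xi)=|\xi|^{2\gamma}$, these statements hold if and only if $\gamma\le1$.*

*Proof.* The implication (4)⇒(1) is Theorem 4.1, and (1)⇒(2) is trivial.

(3)⇒(4). Bounded operators $V\to H$ are compact into $V^*$, so case (II) follows from Lemma 2.3. In case (I), the terms with $i=j$ vanish on disjoint pairs. For $i\ne j$, the matrix $a^{ij}$ is skew-symmetric, and integration by parts gives

$$
\int_Ga^{ij}\nabla v_j\cdot\nabla z_i\,dx=-\int_Gz_i\sum_{\alpha,\beta}(\partial_\alpha a^{ij}_{\alpha\beta})\,\partial_\beta v_j\,dx.
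$$

These terms define a bounded operator $V\to H$, and Lemma 2.3 applies again.

(2)⇒(3). By Theorem 3.2(i), condition (N) holds. Complexify $H$, fix $\xi\in\mathbb R^d$, and let $U_k$ be multiplication by $e^{\mathrm ik\xi\cdot x}$. The operators $A_k=k^{-2\gamma}U_k^{-1}AU_k$ are self-adjoint and nonnegative. For $\chi\in C_c^\infty(G)^N$,

$$
A_k\chi\to m(\cdot,\xi)\chi\quad\text{in }H.
$$

This follows from the product rule in case (I), and from dominated convergence on the Fourier side in case (II). The contribution of $B$ is $O(k^{-\gamma})$.

The limit operator is bounded, so $C_c^\infty(G)^N$ is a core for it. By the Trotter–Kato theorem [9, Theorem III.4.8], convergence of the generators of contraction semigroups on a core of the limit implies strong convergence of the semigroups. Hence $e^{-tA_k}\to e^{-tm(\cdot,\xi)}$ strongly for every $t>0$.

Let $p(z)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot z}$ be a periodic trigonometric polynomial with values in $[0,\infty)^N$, and put

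$$
v_k(x)=p(kx),\qquad p_t(x,z)=\sum_\xi e^{-tm(x,\xi)}c_\xi e^{\mathrm i\xi\cdot z}.
$$

Applying the convergence above to each frequency, we find that $e^{-tk^{-2\gamma}A}v_k-p_t(\cdot,k\,\cdot)\to0$ in $H$. The $v_k$ are nonnegative and uniformly bounded. Thus (N) implies $\int_Gp_t(x,kx)^-dx\to0$. These integrals converge to the integral over $G$ of the periodic mean of $p_t(x,\cdot)^-$. By continuity,

$$
p_t(x,z)\ge0\qquad\text{for all }t>0,\ x\in G,\ z\in\mathbb R^d.\tag{5.1}
$$

In case (I), take $p(z)=(1\pm\cos\xi\cdot z)\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. For $i\ne j$, the $i$-th component of (5.1) at $z=0$ gives $\pm(e^{-tm(x,\xi)})_{ij}\ge0$. Differentiation at $t=0$ yields $m_{ij}(x,\xi)=0$.

In case (II), let $0\le\chi\in C_c^\infty(\mathbb R^d)$. Apply (5.1) to the Fejér means of its periodization with period $R$, and pass to the limit. This gives

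$$
\sum_{\xi\in(2\pi/R)\mathbb Z^d}e^{-tm(\xi)}\hat\chi(\xi)e^{\mathrm i\xi\cdot z}\ge0.
$$

Up to a positive factor, these are Riemann sums for $(e^{-tm(D)}\chi)(z)$. Letting $R\to\infty$ shows that $e^{-tm(D)}$ preserves positivity on $L^2(\mathbb R^d)$. For disjoint $f,g\in V$, we conclude that

$$
\langle A_0f,g\rangle_V=-\lim_{t\searrow0}t^{-1}(e^{-tm(D)}f,g)_{L^2(\mathbb R^d)}\le0.
$$

This proves the equivalence.

Finally, let $m(\xi)=|\xi|^{2\gamma}$. For $\gamma\le1$, (M) follows from the Gagliardo or Dirichlet representation of the form. For $\gamma>1$, take $p(z)=(1-\cos z_1)^2$. Then

$$
p_t(x,0)=\tfrac32-2e^{-t}+\tfrac12e^{-4^\gamma t}=\big(2-\tfrac12 4^\gamma\big)t+O(t^2)
$$

is negative for small $t$. Hence (5.1) fails, and so does statement (2). ∎

**Example 5.3.** On $H_0^1(G)^2$, consider the operator

$$
Av=(-\Delta v_1-\varepsilon\Delta v_2,\ -\varepsilon\Delta v_1-\Delta v_2),\qquad|\varepsilon|<1,
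$$

with the constraints $v_1,v_2\ge0$. The stationary solution map is directionally differentiable for every such $\varepsilon$ by [10, 13]. By Theorem 5.2, the parabolic solution map is directionally differentiable at all right-hand sides only for $\varepsilon=0$, even if weak convergence of the difference quotients is all that is asked for.

## 6. Concluding Remarks and Open Questions

For the operators of Section 5, directional differentiability depends only on the principal symbol, and (U) is the exact condition. In the abstract setting, we have shown that (U) is sufficient for compact embeddings and that (N) is necessary under Assumption 3.1. We do not know an exact criterion in that generality, nor a substitute for (U) that covers noncompact embeddings. Our proof also identifies the derivative only as the limit of the difference quotients. It does not provide a uniquely solvable auxiliary problem for it.

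## References

[1] Alphonse, A., Hintermüller, M., and Rautenberg, C.N.: *Existence, iteration procedures and directional differentiability for parabolic QVIs*, arXiv:1904.13230, 2019

[2] Blomeyer, S., and Christof, C.: *Directional differentiability for the solution map of the bilateral parabolic obstacle problem*, arXiv:2609.12979, 2026

[3] Bonnans, J.F., and Shapiro, A.: *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000

[4] Bourdaud, G., and Meyer, Y.: *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97, 351–360, 1991

[5] Brézis, H.: *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973

[6] Brokate, M., and Christof, C.: *Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets*, arXiv:2503.17740, 2025

[7] Christof, C.: *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities*, SIAM J. Control Optim., 57, 192–218, 2019

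[8] Christof, C., and Wachsmuth, G.: *Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities*, arXiv:2105.05895, 2021

[9] Engel, K.-J., and Nagel, R.: *One-Parameter Semigroups for Linear Evolution Equations*, Springer, New York, 2000

[10] Haraux, A.: *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan, 29, 615–631, 1977

[11] Jarušek, J., Krbec, M., Rao, M., and Sokołowski, J.: *Conical differentiability for evolution variational inequalities*, J. Differential Equations, 193, 131–146, 2003

[12] Landes, R.: *On the existence of weak solutions for quasilinear parabolic initial-boundary value problems*, Proc. Roy. Soc. Edinburgh Sect. A, 89, 217–237, 1981

[13] Mignot, F.: *Contrôle dans les inéquations variationnelles elliptiques*, J. Funct. Anal., 22, 130–185, 1976

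[14] Ouhabaz, E.M.: *Analysis of Heat Equations on Domains*, Princeton University Press, 2005

[15] Savaré, G.: *Weak solutions and maximal regularity for abstract evolution inequalities*, Adv. Math. Sci. Appl., 6, 377–418, 1996

[16] Simon, J.: *Compact sets in the space $L^p(0,T;B)$*, Ann. Mat. Pura Appl., 146, 65–96, 1987
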